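# An Approximation Scheme at Every Horizon for Robust Decomposable Markov Decision Processes with Bounded Components and Equity Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by two open questions on a model of school funding, we study robust decomposable Markov decision processes (MDPs) in which $N$ different component MDPs share budgets and a reward that may value equity. We assume that the components have bounded size, time-independent data and a cost-free action. Their uncertainty sets are polytopes whose vertices have nonzero entries bounded away from zero. Budgets are at least a fixed multiple of $N$, and the reward is Lipschitz in the empirical distribution of the components. No mixing or concavity is assumed. For every fixed $\varepsilon>0$ we compute, in time polynomial in $N$ and the horizon, a feasible policy whose normalized worst-case reward is within an additive $\varepsilon$ of optimal. For finitely many component types and stationary data, we also show that the large-population problem has a long-run value, computable from rational data. Without the cost-free action it is not computable. The main tool is a theorem on tracking one controlled population by another, against an adversary, with an error that does not grow in time.

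*Keywords:* Markov processes, robust dynamic programming, approximation schemes, equity, school funding

## 1. Introduction

A school district must divide its budget every year without knowing how each school will respond. It usually cares both about average performance and about the gaps between schools. Dimitrov, Dimitrov and Chukova (2014) model the first concern as a robust decomposable MDP, and derive a Lagrangian upper bound and a feasible policy. They do not bound the loss of that policy. They leave open whether the model can be solved tractably, and whether any solution method survives when equity couples the rewards.

A natural approach is to round the schools to a few types and replace each type by a continuum. Its usual analysis pays for rounding and for random fluctuations in every period. Over $T$ periods, this calls for a number of types that grows polynomially in $T$, and the resulting dynamic program is exponential in the number of types. We show that a planner who steers can keep these errors from accumulating.

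Throughout, each school has boundedly many states, actions and extreme transition vectors, none of which change over time. Nonzero entries of those vectors are bounded below. Every state has a free action, budgets are at least proportional to the number $N$ of schools, and rewards are Lipschitz and normalized to $[0,1]$. Under these assumptions, the contributions are:

1. **An approximation scheme for all $N$ and $T$** (Theorem 5.2). For fixed $\varepsilon$, a policy within an additive $\varepsilon$ of the robust optimum is computable in polynomial time. All schools may differ, and the reward may penalize the variance or the Gini mean difference of their current performance.
2. **A long-run value** (Theorem 5.3). With finitely many types and stationary data, the continuum problem has a uniform long-run value. For rational data it is computable to any accuracy. Computability fails without the free action (Proposition 6.2).
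3. **A tracking theorem** (Theorem 4.5), on which both results rest. It implies that replacing the schools by a continuum with $J$ types, at relative accuracy $\delta$, changes the robust value by $O(\delta+\sqrt{J\log(2NT)/N})$ (Theorem 4.8).

The constants are very large, so these are results about complexity rather than a practical algorithm.

The rest of this section reviews work on equity. Section 2 describes the model in words, and Section 3 discusses related control theory. Section 4 proves the tracking and approximation theorems, and Section 5 turns them into a solution method. Section 6 gives two examples that mark the limits of the results, and Section 7 concludes.

### 1.1. Equity: Literature Review

Miles and Roza (2006) study equity in the resources that schools receive. BenDavid-Hadar and Ziderman (2011) design a funding formula aimed at equity in achievement. Neither solves a dynamic optimization problem.

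Tu, Adulyasak and Delage (2026) study fairness in weakly coupled MDPs with known transitions. Their welfare function is applied to the participants' expected total rewards, and for symmetric participants the problem reduces to an additive one. We instead evaluate the realized distribution of performance in each period. A lottery that helps a random half of the schools is fair in the first sense but not in the second.

## 2. The Model

We keep the terminology of Dimitrov et al. Each school is a *little MDP* whose states are proficiency levels and whose actions are funding levels. The district is the *big MDP*. In each period the planner chooses funding levels within a budget. Nature, who sees the whole district, then picks a transition vector for each school from its uncertainty set, and the schools move independently.

The district's reward need not be a sum over schools. It may be any Lipschitz function of the distribution of their current attributes. We cannot assume concavity, because the negative of a variance is a convex function of the distribution.

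Our method solves a small deterministic model of the district and makes each group of similar schools follow its counterpart in that model. The planner funds the schools so that they follow the model. The planner also chooses nature's moves *in the model*, so that the model follows the schools. These two controls suffice to keep them close, even when the dynamics are periodic or have absorbing states.

## 3. Related Work

Adelman and Mersereau (2008) develop relaxations of weakly coupled MDPs. Exact solution is PSPACE-hard when the components may be large (Papadimitriou and Tsitsiklis, 1999). Near-optimal policies for many components are given by Brown and Smith (2020), Narasimha and Gast (2025) and Hong et al. (2026), among others. These results assume known transitions and additive rewards, so that the relaxation is a linear program.

Iyengar (2005) and Nilim and El Ghaoui (2005) establish the robust Bellman recursion. Chatterjee et al. (2023) treat polytopic robust MDPs as turn-based stochastic games, as we do for each little MDP. Killian et al. (2021) approach robust restless bandits by deep reinforcement learning.

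The closest approximation result we know is that of Guan, Afshari and Tsiotras (2023). They obtain an $O(N^{-1/2})$ error for zero-sum games between two large homogeneous teams over a fixed horizon. They allow coupled transitions, which we do not. Our concern is the dependence on the horizon. Bäuerle (2021) treats mean-field MDPs with one decision maker, including average rewards under ergodicity assumptions. Long-run values can fail to exist in games whose state is a probability distribution (Ziliotto, 2016).

Solan (2003) bounds the effect of relative errors in transition probabilities, uniformly in the discount factor. His bound grows with the number of states, which is exponential in $N$ for the big MDP. Brody and Verbin (2010) show that small time-varying chains can amplify a bias of order $1/\mathrm{polylog}(T)$ to a constant. Our tracking theorem therefore needs time-independent dynamics.

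We borrow several ideas. Steering a system together with a model of it is the "control with a guide" of Krasovskii and Subbotin (1988). Our use of the minimax theorem follows Blackwell (1956). Our rounding is of the chairman assignment kind (Tijdeman, 1980), and our deterministic model uses rotor routing (Holroyd and Propp, 2010). The main new ingredient is the drift bound of Lemma 4.4, for an operator that is neither convex nor concave.

## 4. Mathematical Formulation of the Model

### 4.1. Notation

Fix an integer $K\ge2$ and rationals $p,b\in(0,1]$. The constants $C,C_0,C_1,\dots$ depend only on $K,p,b$, and $C$ may change between occurrences. We write $\|\cdot\|$ for the supremum norm, in which distances to sets are measured.

Little MDP $i\in\{1,\dots,N\}$ has, for each state $s$ and action $a$, an uncertainty set $\mathbb P^i_{s,a}$ and an *attribute vector* $\psi^i(s,a)\in[0,1]^K$. A fixed set of its coordinates forms the cost vector $c^i(s,a)$. The others may record reward, proficiency or size. We assume the following.

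- **(A1)** Each little MDP has at most $K$ states and $K$ actions per state. Each $\mathbb P^i_{s,a}$ is the convex hull of a list of at most $K$ probability vectors, called *vertices*. Attributes and uncertainty sets do not depend on time.
- **(A2)** Every nonzero entry of a vertex is at least $p$.
- **(A3)** Every state has a *free* action, of cost zero. A joint action is feasible in period $t$ if $\sum_i c^i(s_i,a_i)\le Nb_t$, where every coordinate of $b_t$ is at least $b$.
- **(A4)** The reward in period $t$ is $R_t(\nu)\in[0,1]$, where $\nu=\nu(\boldsymbol s,\boldsymbol a)$ is the empirical distribution of the vectors $\psi^i(s_i,a_i)$. For all random vectors $X,Y$ in $[0,1]^K$, we have $|R_t(\mathrm{law}\,X)-R_t(\mathrm{law}\,Y)|\le E\|X-Y\|$.

Assumption (A2) permits zero entries, so it implies no mixing. After an affine rescaling, (A4) covers the mean reward, the variance, the Gini mean difference, the mean of the lowest decile, and their linear combinations. After rescaling, the example of Dimitrov et al. satisfies (A1)–(A4) with $p=0.001$.

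Let $\omega_0,\dots,\omega_{T-1}\ge0$ be weights that sum to one, such as normalized discount factors. Put $V_T=0$ and

$$V_t(\boldsymbol s)=\max_{\boldsymbol a\text{ feasible}}\Big[\omega_tR_t(\nu(\boldsymbol s,\boldsymbol a))+\min_{P^i\in\mathbb P^i_{s_i,a_i}}\sum_{\boldsymbol s'}\prod_iP^i(s'_i)\,V_{t+1}(\boldsymbol s')\Big].\tag{1}$$

We write $V$ for $V_0$ at the initial state. The inner objective is multilinear, so nature may choose vertices. Thus $V$ is the value of a finite game of perfect information in which both players have optimal Markov strategies. In particular, showing the planner nature's past choices does not change $V$.

For a probability vector $e$, let $e^\delta$ be the set of probability vectors $e'$ with $|e'-e|\le\delta e$ in every coordinate.

### 4.2. Bounding the drift in a little MDP

We split each period into three steps. The *graph* of a little MDP has three layers of nodes: the states $s$, the pairs $(s,a)$, and the triples $(s,a,e)$ with $e$ a listed vertex. A state leads to its pairs, and a pair leads to its triples. A triple $q=(s,a,e)$ is a *chance node* with law $e_q=e$, and leads to the states in the support of $e$. There are at most $d=3K^3$ nodes.

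Label one of the first two layers *max* and the other *min*. We will use both labelings. For a vector $v$ indexed by nodes, let $(\Phi v)(q)$ be the maximum, the minimum or the $e_q$-average of $v$ over the successors of $q$, according to the layer of $q$. The map $\Phi$ is positively homogeneous and nonexpansive in $\|\cdot\|$.

We use the following known fact. Every bounded orbit of a $\|\cdot\|$-nonexpansive self-map of a closed subset of $\mathbb R^d$ converges to a periodic orbit (Nussbaum, 1990), whose period is at most $3^d$ (Lemmens and Scheutzow, 2005). Put $L=(3^d)!$. The periodic points of $\Phi$ then form the closed cone $\Pi=\{w:\Phi^Lw=w\}$. Let $\rho(v)=\operatorname{dist}(v,\Pi)$.

Lemma 4.1 shows that orbits approach $\Pi$ at a uniform rate. The integers in Lemmas 4.1–4.3 depend only on $K,p$ and, where it appears, $\varepsilon$.

**Lemma 4.1.** *(i) If $\ell$ is a positive multiple of $L$, then $\rho(v)\le2d\ell p^{-d\ell}\|\Phi^\ell v-v\|$.*

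*(ii) For each $\varepsilon>0$ there is $n_0$ such that $\rho(\Phi^{n_0}v)\le\varepsilon\rho(v)$ for all $v$.*

*Proof.* (i) We first show that $v$ is within $2dp^{-d}r$ of a fixed point of $\Phi$, where $r=\|\Phi v-v\|$. For $\lambda\in(0,1)$, let $w$ solve the contraction equation $w=\lambda v+(1-\lambda)\Phi w$. Let $P$ be the stochastic matrix that picks a $v$-largest successor at max nodes, picks a $w$-smallest successor at min nodes, and uses $e_q$ at chance nodes. Then $Pw\le\Phi w$ and $Pv\ge v-r$. The first inequality gives
$$w\ge\lambda\sum_{k\ge0}(1-\lambda)^kP^kv.$$

The chain $P$ reaches a recurrent class in expected time at most $dp^{-d}$, and $v$ falls by at most $r$ per step in expectation. Within a recurrent class, if $v(q)$ is $x$ below the class maximum, then $v$ is at most $(x+r)/p$ below it at every $P$-successor of $q$. So $v$ varies by at most $dp^{-d}r$ on the class. Hence $P^kv\ge v-2dp^{-d}r$ for all $k$, and $w$ satisfies the same bound. The upper bound is symmetric. Any limit point of $w$ as $\lambda\to0$ is the required fixed point.

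Now apply this argument to the operator $(w_k)\mapsto(\Phi w_{k+1})$ on $\ell$ cyclically arranged copies of the graph, at the point $(\Phi^{\ell-1}v,\dots,\Phi v,v)$. Its residual is $\|\Phi^\ell v-v\|$, and every component of a fixed point lies in $\Pi$.

(ii) The pairs $(\Theta,x)$, with $\Theta$ a nonexpansive self-map of the unit ball and $x$ in that ball, form a compact set. The continuous functions $\|\Theta^{(j+1)L}x-\Theta^{jL}x\|$ decrease to zero as $j\to\infty$. By Dini's theorem they do so uniformly.

By homogeneity, assume $\rho(v)=1=\|v-w\|$ with $w\in\Pi$. Take $\Theta(x)=\Phi^L(w+x)-w$ and $x=v-w$, and apply (i) to $\Phi^{jL^2}v$ with $\ell=L^2$. □

A suitable $j$ can be found by search. Points $x_0,\dots,x_n$ of the ball form an orbit segment of some $\Theta$ exactly when $\|x_{k+1}-x_{l+1}\|\le\|x_k-x_l\|$ for all $k,l<n$, because Lipschitz functions extend coordinatewise. So whether a given $j$ works is a decidable statement of linear arithmetic. All later constants are therefore computable from $K,p,b$.

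We now insert conditional expectations between the applications of $\Phi$. Probability spaces in this subsection are finite and filtered, and $E_k$ is conditional expectation at step $k$. A *solution* is an adapted process with $v_k=\Phi(E_kv_{k+1})$. Lemma 4.2 shows that a bounded solution is usually near $\Pi$.

**Lemma 4.2.** *For each $\varepsilon>0$ there is $h$ with the following property. If $v_0,\dots,v_h$ is a solution and $\|v_h-w\|\le1$ for a nonrandom $w\in\Pi$, then $\sum_{k<h}E\rho(v_k)\le\varepsilon h$.*

*Proof.* Each $v_k$ lies within distance 1 of $\Phi^{h-k}w$. Put $z_k=E_kv_{k+1}$ and $s_k=E_k\|v_{k+1}-z_k\|\le2$. Take an independent copy $(v',z')$, use the product filtration, and set
$$Y_k=E_k\|v_{k+1}-v'_{k+1}\|-\|z_k-z'_k\|.$$
Jensen's inequality gives $Y_k\ge0$. Applied to the copy alone, it gives $Y_k\ge s_k-2\|z_k-z'_k\|$. Since $\|v_k-v'_k\|\le\|z_k-z_k'\|$, telescoping gives $\sum_kEY_k\le2$.

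Fix $\iota>0$. The vector $z_k$ lies in a nonrandom ball of radius 1, which we divide into $Z=Z(d,\iota)$ cells of diameter at most $\iota/4$. If $s_k\ge\iota$ and $z_k,z'_k$ share a cell, then $Y_k\ge\iota/2$. By independence and Cauchy–Schwarz, this event has probability at least $\Pr(s_k\ge\iota)^2/Z$. Therefore $\sum_k\Pr(s_k\ge\iota)^2\le4Z/\iota$, and
$$\frac1h\sum_{k<h}Es_k\le\iota+4\sqrt{Z/(\iota h)}.$$

Take $n_0$ from Lemma 4.1(ii) for $\varepsilon/2$. For $k\le h-n_0$, nonexpansiveness gives
$$\|v_k-\Phi^{n_0}v_{k+n_0}\|\le\sum_{l=k}^{k+n_0-1}\|v_{l+1}-z_l\|.$$
Hence $\sum_{k<h}E\rho(v_k)\le\varepsilon h/2+n_0\sum_{k<h}Es_k+n_0$. Choose $\iota$ small and then $h$ large. □

The set $\Pi$ need not be convex, so we cover it by convex pieces. A *selection* picks one successor of every max and min node. It is *valid at $w$* if its picks attain the maxima and minima in $\Phi w$. For selections $\sigma=(\sigma_0,\dots,\sigma_{L-1})$, let
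$$F_\sigma=\{w\in\Pi:\ \sigma_l\text{ is valid at }\Phi^lw\text{ for }0\le l<L\}.$$
This is a polyhedral convex cone on which every power of $\Phi$ is linear. The finite family $\mathcal C$ of these cones covers $\Pi$, and $\Phi$ permutes it by shifting $\sigma$. If $w$ is a random point of $F\in\mathcal C$ known at step $n$, then $\Phi^{n-k}E_kw$ is a solution.

Lemma 4.3 replaces the nonrandom point of Lemma 4.2 by a whole cone.

**Lemma 4.3.** *There is $n$ such that every solution $v_0,\dots,v_n$ and every $F\in\mathcal C$ satisfy*
$$\frac1n\sum_{k<n}E\rho(v_k)\le\frac12E\operatorname{dist}(v_n,F).$$

*Proof.* Let $w\in F$ be nearest to $v_n$, and let $H_k=E_k\|v_n-w\|+\iota$ with $\iota>0$. Under the measure with density $H_n/EH_n$, the process $v_k/H_k$ is a solution, and $\rho(v_k/H_k)$ has mean $E\rho(v_k)/EH_n$. Since $\iota$ is arbitrary, it suffices to prove $\sum_{k<n}E\rho(v_k)\le n/2$ whenever $\|v_n-w\|\le1$ for a random $w\in F$.

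Write $W_k=E_kw$ and $v_k=\Phi^{n-k}W_k+x_k$, so that $\|x_k\|\le1$.

For $0\le l<L$, a max or min node $q$, and a successor $q'$, define the *gap*
$$\alpha(W)=|(\Phi^{l+1}W)(q)-(\Phi^lW)(q')|,\qquad W\in F.$$
The expression inside the bars has constant sign, so $\alpha$ is linear on $F$. Put $\bar\alpha=\min(\alpha,2)$. Let $\beta(W,W')$ be the largest of $|\bar\alpha(W)-\bar\alpha(W')|$ over the at most $Ld^2$ gaps.

Let $\|x\|\le1$. At a max node, the vector $\Psi_l^W(x)=\Phi(\Phi^lW+x)-\Phi^{l+1}W$ has coordinate $\max_{q'}[x(q')-\alpha(W)]$. One of these gaps is zero, so replacing $\alpha$ by $\bar\alpha$ changes nothing. Min nodes are symmetric, and chance coordinates do not depend on $W$. Thus, for all $l\ge0$ and all $x,x'$ in the unit ball,
$$\|\Psi_l^W(x)-\Psi_l^{W'}(x')\|\le\|x-x'\|+\beta(W,W').\tag{2}$$

Each process $2-\bar\alpha(W_k)$ is a submartingale in $[0,2]$, so its expected squared increments sum to at most 4. By Cauchy–Schwarz,
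$$\sum_{k<n}E\beta(W_k,W_{k+1})\le2Ld^2\sqrt n.\tag{3}$$

Take $h$ from Lemma 4.2 for an $\varepsilon$ to be chosen, and let $n$ be a multiple of $h$. Consider one of the consecutive blocks $[k_0,k_0+h]$, and let $\beta^*$ be the sum of $\beta(W_k,W_{k+1})$ over it. Let $\tilde v_k=\Phi^{n-k}W_{k_0}+\tilde x_k$ be the solution on the block with $\tilde x_{k_0+h}=x_{k_0+h}$. By (2), $E\|x_k-\tilde x_k\|\le hE\beta^*$. Applying (2) $L$ more times gives
$$\|\Phi^Lv_k-v_k\|\le\|\Phi^L\tilde v_k-\tilde v_k\|+2\|x_k-\tilde x_k\|+L\beta^*.$$
The first term on the right is at most $2\rho(\tilde v_k)$. Lemma 4.2 applies to $\tilde v$ conditionally on step $k_0$. Summing over blocks and using (3), we obtain
$$\sum_{k<n}E\|\Phi^Lv_k-v_k\|\le2\varepsilon n+2h(2h+L)Ld^2\sqrt n.$$
Apply Lemma 4.1(i), choosing $\varepsilon$ small and then $n$ large. □

A *test* starting at step $k$ is an adapted process $f=(f_l)_{l\ge k}$ of vectors indexed by nodes that vanishes for large $l$. Its initial $\sigma$-field need not be trivial. Its size is $|f|=E\sum_l\|f_l\|$. It determines the processes
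$$v_l=f_l+\Phi(E_lv_{l+1}),\qquad\Delta_l=\|v_l-E_lv_{l+L}\|,$$
with $v_l=0$ for large $l$. Note that $E\|v_l\|\le|f|$. Intuitively, $v$ is the value function of one school facing a random stream of rewards. Lemma 4.4 bounds its total drift, however long the stream is.

**Lemma 4.4.** *Every test satisfies $E\sum_l\Delta_l\le C_0|f|$.*

*Proof.* Let $\Gamma(v)=\sum_{F\in\mathcal C}\operatorname{dist}(v,F)$. For a window length $n$, put
$$A_k=E_k\sum_{l=k}^{k+n-1}\|f_l\|,\qquad G_k=E_k\Gamma(v_{k+n})-\Gamma(v_k)+|\mathcal C|A_k.$$
Then $\sum_kEA_k\le n|f|$, and telescoping gives $\sum_kEG_k\le n|\mathcal C||f|$.

For $F\in\mathcal C$, let $w\in F$ be nearest to $v_{k+n}$. Comparing $v$ with the solution that ends at $w$ gives
$$\operatorname{dist}(v_k,\Phi^nF)\le\|v_k-\Phi^nE_kw\|\le E_k\operatorname{dist}(v_{k+n},F)+A_k.\tag{4}$$
The differences between the outer terms of (4) are nonnegative. They sum over $F$ to $G_k$, because $\Phi^n$ permutes $\mathcal C$. At step $k$, choose $F$ so that $\operatorname{dist}(v_k,\Phi^nF)=\rho(v_k)$. For this cone,
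$$E_k\operatorname{dist}(v_{k+n},F)+A_k\le\rho(v_k)+G_k.\tag{5}$$

First take $n$ from Lemma 4.3. Apply that lemma, conditionally on step $k$, to the solution that ends at $v_{k+n}$. At each step of the window, this solution differs from $v$ by at most $A_k$ in conditional mean. So (5) yields
$$\frac1n\sum_{l=k}^{k+n-1}E_k\rho(v_l)\le\frac12\rho(v_k)+\frac12G_k+A_k.$$
Take expectations and sum over $k$. The left side is then at least $\sum_lE\rho(v_l)-n|f|$. Rearranging gives
$$\sum_lE\rho(v_l)\le(|\mathcal C|+4)n|f|.$$

Now take the window length to be $L$, so that $\Phi^LE_kw=E_kw$. By (4) and (5),
$$\Delta_k\le\|v_k-E_kw\|+E_k\|w-v_{k+L}\|\le2\rho(v_k)+2G_k.$$
Summing expectations proves the lemma. □

### 4.3. Tracking one population by another

A *tracker* and an *opponent* move two distributions through the layers of the graph: an exact one, $\mu_k$, and a perturbed one, $m_k$. To *route* a distribution is to split the mass at each node among its successors. The *tracking game* with parameter $\delta$ starts with $\|\mu_0-m_0\|_1\le\delta$. Step $k$ depends on the layer.

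- **Max layer.** The opponent routes $\mu_k$ to $\mu_{k+1}$. The tracker then routes $m_k$ to $\hat m_{k+1}$.
- **Min layer.** The opponent routes $m_k$ to $\hat m_{k+1}$. The tracker then routes $\mu_k$ to $\mu_{k+1}$.
- **Chance layer.** The laws $e_q$ route $\mu_k$ to $\mu_{k+1}$. The opponent routes $m_k$ to $\hat m_{k+1}$ by laws in $e_q^\delta$.

After each step, the opponent picks a vector $B_{k+1}$ with $\|B_{k+1}\|_1\le\delta$ such that
$$m_{k+1}=\hat m_{k+1}+B_{k+1}-B_{k+1-L}\tag{6}$$
is a distribution on the next layer. Here $B_k=0$ for $k\le0$. These vectors will absorb rounding errors and random fluctuations.

**Theorem 4.5.** *For the graph of a little MDP satisfying (A1) and (A2), with either labeling, the tracker has a strategy that ensures $\|\mu_k-m_k\|_1\le C_1\delta$ for all $k\ge0$.*

*Proof.* The claim is trivial for $\delta>1/(4dL)$ if $C_1\ge8dL$, so assume otherwise. Put $\gamma=2\delta$. For a test, define
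$$\varphi_l(x)=x+\gamma\sum_{q'}\sum_{i=0}^{L-1}|x-E_lv_{l+i}(q')|,\qquad u_l(q)=\varphi_l(v_l(q)).$$
The function $\varphi_l$ is convex, with slopes in $[1/2,3/2]$. Its kinks will pay for the errors in the chance laws.

*Drift of $u$.* Let $\Delta'_l=\|u_l-E_lu_{l+L}\|$. Fix $q,q',i$ and put $X_l=v_l(q)-E_lv_{l+i}(q')$. By Jensen's inequality,
$$E_l|X_{l+L}|-|X_l|\ge-\Delta_l-E_l\Delta_{l+i}.$$
The expectations of the left sides telescope to a nonpositive sum. So their expected absolute values sum to at most $4E\sum_l\Delta_l$. Since $\gamma dL\le1/2$, Lemma 4.4 gives
$$E\sum_l\Delta'_l\le(1+2d)C_0|f|.\tag{7}$$

*The invariant.* For a test starting at step $k$, let
$$S_k(f)=E\Big[\langle v_k,\mu_k\rangle-\langle u_k,m_k\rangle+\sum_{l=k+1}^{k+L}\langle u_l,B_{l-L}\rangle+\gamma d\sum_{l\ge k}\Delta_l+\delta\sum_{l>k}\Delta'_l\Big].$$
The expectation is over the test alone. The vectors $\mu_k$, $m_k$ and $B_{l-L}$ come from the play so far and are fixed. With $\eta=(1+(4d+1)C_0)\delta$, the tracker will maintain
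$$S_k(f)\le\eta|f|\quad\text{for every test starting at step }k.\tag{8}$$
This holds at $k=0$ by Lemma 4.4, by (7), and because $u_0\ge v_0$.

The invariant implies the theorem. Let $f_k$ be the sign vector of $\mu_k-m_k$, and let all later $f_l$ vanish. Then (8) gives $\|\mu_k-m_k\|_1\le\eta+2\gamma dL$.

*One step against one test.* Assume (8), and fix the opponent's routing at step $k$. Take a test starting at $k+1$. Extend it to step $k$ with a trivial $\sigma$-field and $f_k=0$. Put $z=Ev_{k+1}$, so that $v_k=\Phi z$.

Substitute (6) into $S_{k+1}(f)$. The terms containing $B_{k+1}$ sum to $E\langle u_{k+1+L}-u_{k+1},B_{k+1}\rangle$, which is at most $\delta E\Delta'_{k+1}$. So, whatever $B_{k+1}$ is, $S_{k+1}(f)\le S_k(f)+Y(f)$, where
$$Y(f)=\langle z,\mu_{k+1}\rangle-\langle v_k,\mu_k\rangle-\langle Eu_{k+1},\hat m_{k+1}\rangle+\langle u_k,m_k\rangle-\gamma d\Delta_k.$$

The expected kink locations of $\varphi_{k+1}$ are those of $\varphi_k$, except that $Ev_{k+L}(q')$ replaces $v_k(q')$. Jensen's inequality therefore gives $Eu_{k+1}\ge\varphi_k(z)-\gamma d\Delta_k$ in every coordinate. Hence $Y(f)\le0$ provided that
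$$\langle z,\mu_{k+1}\rangle\le\langle\Phi z,\mu_k\rangle,\qquad\langle\varphi_k(z),\hat m_{k+1}\rangle\ge\langle\varphi_k(\Phi z),m_k\rangle.\tag{9}$$

On a max layer, the first inequality holds for every routing. The tracker obtains the second by routing to $z$-largest successors. On a min layer, the second holds for every routing because $\varphi_k$ is increasing. The tracker obtains the first by routing to $z$-smallest successors.

On a chance layer, the first is an equality. For the second, let $q$ have law $e$ and perturbed law $e'$. The mean $\bar z=\langle e,z\rangle=v_k(q)$ is a kink of $\varphi_k$. So for some $s\in[1/2,3/2]$ and all $x$,
$$\varphi_k(x)\ge\varphi_k(\bar z)+s(x-\bar z)+\gamma|x-\bar z|.$$
Averaging under $e'$ gives
$$\langle e',\varphi_k(z)\rangle\ge\varphi_k(\bar z)+\big(\gamma(1-\delta)-\tfrac32\delta\big)\langle e,|z-\bar z|\rangle\ge\varphi_k(\bar z),$$
which proves (9).

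*One step against all tests.* For each test starting at $k+1$, some move of the tracker makes $S_k(f)+Y(f)-\eta|f|$ nonpositive. This expression is affine in the move, which ranges over a compact convex set.

In this expression the terms with $v_k,u_k,\Delta_k$ cancel. It is therefore linear under mixtures of tests, formed by drawing one test at random and revealing the draw at step $k+1$. By the minimax theorem, one move works for any finite family of tests. By compactness, one move works for all tests. That move preserves (8). □

### 4.4. Fluid approximation

A *type* is a little MDP that satisfies (A1) and (A2) and has free actions. A school is *$\delta$-close* to a type if three conditions hold:

- they have the same states and actions;
- their attributes differ by at most $\delta$;
- their vertex lists can be paired so that the school's vertex lies in $e^\delta$, where $e$ is the type's vertex.

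Suppose the schools form $J$ nonempty groups, with the $N_j$ schools of group $j$ all $\delta$-close to type $j$. Put $\pi_j=N_j/N$ and $\kappa_j=\sqrt{\log(2NT)/N_j}$.

Lemma 4.6 shows that a group of schools can serve as the perturbed distribution.

**Lemma 4.6.** *Let $m_k$ be the empirical distribution of $N_j$ schools on the graph of type $j$, and let $\mu_0=m_0$. Suppose both players must route whole schools. At a chance node $q$, the schools move independently, by laws in $e_q^\delta$ that the opponent chooses knowing the past. Under either labeling, the tracker can ensure that, with probability at least $1-K^4/N^2$,*
$$\|\mu_k-m_k\|_1\le C_2(\delta+\kappa_j)\quad\text{for all }k\le3T.$$

*Proof.* Write $\kappa=\kappa_j$. We may assume $\delta+K\kappa/p\le1$, since otherwise the bound is trivial.

For every node and every residue class modulo $L$, keep a *carry* $\chi$. It is a vector indexed by the node's successors, initially zero, that accumulates actual flow minus nominal flow at the steps of that class. The nominal flows, specified below, define $\hat m_{k+1}$. Let $N_jB_{k+1}$ be the sum of the carries of the class of $k$, after step $k$. Then (6) holds.

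When the opponent routes schools, nominal and actual flows agree. When the tracker does, the nominal flow is the one prescribed by Theorem 4.5. The tracker subtracts it from $\chi$. It then sends the schools one at a time to a successor with smallest carry, adding one to that entry. The chosen entry is always negative, so no entry exceeds 1. The entries sum to zero at the end of the step, so $\|\chi\|_1\le2K$.

At a chance node holding $\ell$ schools, let $\xi$ be the actual flow minus its conditional mean. Single out one successor. In every other coordinate, let $\zeta$ be the point of $[-\kappa\ell,\kappa\ell]$ nearest to $\chi+\xi$. Define the remaining coordinate of $\zeta$ so that its entries sum to zero. The nominal flow is the mean flow plus $\zeta$, so the new carry is $\chi+\xi-\zeta$. The nominal flow corresponds to a law in $e_q^{\delta+K\kappa/p}$.

Consider one of the clipped coordinates. Whenever the new carry is positive there, $\zeta=\kappa\ell$. So the carry can exceed $\kappa N_j$ only if $\sum(\xi-\kappa\ell)>\kappa N_j$ over some interval of steps in the residue class. By Hoeffding's lemma, $\exp(8\kappa\sum(\xi-\kappa\ell))$ is a supermartingale. For a given interval, the probability is thus at most $e^{-8\kappa^2N_j}=(2NT)^{-8}$. Negative carries are symmetric.

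There are at most $2K^4T^2$ choices of sign, coordinate and interval. Outside an event of probability $K^4/N^2$, the play is therefore legal in the tracking game with parameter $C(\delta+\kappa)$, and Theorem 4.5 applies. If a carry ever exceeds its bound, the tracker continues arbitrarily. □

In the *fluid game*, each type is an exact distribution on its own graph, starting from the empirical distribution of its group. The planner routes states to pairs, and nature then routes pairs to triples. If $y^j$ is the distribution of type $j$ on pairs, the reward is $R_t$ of the attribute distribution under $\sum_j\pi_jy^j$. Let $U(\eta)$ be the value, defined by backward induction, under the constraints
$$\sum_j\pi_j\sum_{s,a}y^j(s,a)c^j(s,a)\le b_t+\eta.$$
Write $U=U(0)$.

**Lemma 4.7.** *If $|\eta|\le b$, then $|U(\eta)-U|\le|\eta|/b$.*

*Proof.* A larger budget cannot hurt. With the smaller budget, the planner runs a strategy for the larger one on a share $1-|\eta|/b$ of each type, and gives free actions to the rest. Nature's routing proportions are applied to both shares. This is feasible by (A3), and changes each reward by at most $|\eta|/b$ by (A4). □

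**Theorem 4.8.** *Under (A1)–(A4), if every school is $\delta$-close to one of $J$ types, then*
$$|V-U|\le C\Big(\delta+\sqrt{J\log(2NT)/N}\Big).$$

*Proof.* Let $\eta=\delta+C_2\sum_j\pi_j(\delta+\kappa_j)$. By Cauchy–Schwarz, $\sum_j\pi_j\kappa_j\le\sqrt{J\log(2NT)/N}$. We may assume $\eta\le b$. Apply Lemma 4.6 to every group. Except with probability $K^4/N$, the reward and the cost per school then differ by at most $\eta$ between the district and the fluid game in every period.

For the lower bound, the planner is the tracker and the states are labeled max. The fluid actions come from a nearly optimal strategy for $U(-\eta)$. The tracker turns them into actions for the schools, and turns nature's real moves into fluid moves. If a proposed action would exceed the budget, the planner uses free actions from then on. This happens only in the exceptional event. Hence $V\ge U(-\eta)-\eta-K^4/N$.

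For the upper bound, nature is the tracker and the states are labeled min. The tracker turns the planner's real actions into fluid actions. Outside the exceptional event, these are feasible for $U(\eta)$. It answers them by a nearly optimal fluid strategy for nature, and turns the answers into vertices for the schools. Hence $V\le U(\eta)+\eta+K^4/N$.

Lemma 4.7 completes the proof. □

## 5. Solving the Model

The fluid game has infinitely many states, and the strategy of Theorem 4.5 is not explicit. We first replace the fluid game by a finite one. We then obtain trackers by dynamic programming, using Theorem 4.5 only to show that they succeed.

### 5.1. A miniature district

Suppose that each vertex $e$ of each type comes with a vector $\bar e\in e^\delta$ whose entries are multiples of $1/D$. The *miniature game* has $n$ tokens of each type, placed within $\ell_1$-distance $K/n$ of that type's initial distribution. Rewards and budgets are as in the fluid game, but the players route whole tokens.

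Chance moves are deterministic. Each chance node has a cyclic list of length $D$ in which state $s$ appears $D\bar e(s)$ times. It keeps one pointer into this list for each residue class of steps modulo $L$. Tokens go to successive entries, advancing the pointer of the current class.

Counting the time modulo $L$, the number of positions at the start of a period is at most
$$Q=L(n+1)^{JK}D^{JK^3L}.$$
Let $M(\eta)$ be the value with budgets $b_t+\eta$.

**Lemma 5.1.** *With the tokens of a type as the perturbed distribution, and under either labeling, the tracker can keep the error at most $C_3(\delta+D/n)$ forever. For $|\eta|\le b/2$,*
$$|M(\eta)-U|\le C(\delta+D/n+|\eta|).$$

*Proof.* Use the carries of Lemma 4.6, with $\bar e$ giving the nominal flow at chance nodes. A full turn of a pointer adds nothing to its carry, so that carry has $\ell_1$-norm at most $2D$. Rounding at the other nodes is unchanged. Theorem 4.5 gives the first claim.

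Let $\eta'=C_3(\delta+D/n)$. We may assume $\eta'\le b/2$. The proof of Theorem 4.8, now with no exceptional event, gives
$$U(\eta-\eta')-\eta'\le M(\eta)\le U(\eta+\eta')+\eta'.$$
Apply Lemma 4.7. □

### 5.2. Computing a policy

The input lists the little MDPs and the $T$ budgets and weights as rationals. We assume that $R_t$ can be evaluated in polynomial time on finitely supported rational distributions. Let $\delta$ be a rational of order $\varepsilon/C$, for a sufficiently large $C$. In this subsection, all constants are those for $p/2$ in place of $p$.

1. **Round.** Put $D=\lceil2/(p\delta)\rceil$. Round the entries of every vertex up or down to multiples of $1/D$, keeping their sum equal to one. Round attributes down to multiples of $\delta$. Each school is $\delta$-close to its rounded version, which keeps its free actions and has nonzero entries at least $p/2$. The number $J$ of resulting types is bounded in terms of $\varepsilon,K,p,b$.

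2. **Solve small districts exactly.** If $J\log(2NT)>\delta^2N$, solve (1) by enumeration and stop.

3. **Solve the miniature.** Otherwise, take $n=\lceil D/\delta\rceil$ and $\bar e=e$. Set the tolerances
$$\eta_j=2C_3\delta+C_2(\delta+\kappa_j),$$
rounded up to multiples of $\delta$, and put $\eta=\delta+\sum_j\pi_j\eta_j$. Then $\eta\le C\delta\le b/2$. Solve the miniature game with budgets $b_t-\eta$ by backward induction.

4. **Solve one problem per type.** Its state consists of the state counts of the schools in group $j$, together with the tokens and pointers of type $j$. Each period proceeds as follows.

   (a) An opponent assigns actions to the tokens.

   (b) The planner assigns actions to the schools. The planner *fails* if the two distributions on pairs differ by more than $\eta_j$ in $\ell_1$.

   (c) For each school, the opponent picks a vertex $e$ of the type and a law in $e^\delta$. The schools move independently.

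   (d) Seeing the new counts, the planner assigns vertices to the tokens, which then move.

   Use backward induction to minimize the worst-case probability of failure.

5. **Run the policy.** Play the strategy of step 3 on the tokens. The policies of step 4 supply the schools' actions and nature's moves in the miniature. If any of them would fail, use free actions from then on.

The resulting policy observes only the states of the schools, and remembers only the position of the miniature and whether a failure has occurred.

**Theorem 5.2.** *Fix $K,p,b$ and $\varepsilon>0$. For every input as above that satisfies (A1)–(A4), these steps run in polynomial time. The policy never exceeds a budget, and its worst-case expected reward is at least $V-\varepsilon$.*

*Moreover, there is a function $\Lambda$ such that, when $N\ge\Lambda(\varepsilon)\log(2T)$, the running time is at most $\Lambda(\varepsilon)$ times a polynomial that does not depend on $\varepsilon$.*

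*Proof.* If step 2 applies, then $N<(J/\delta^2)\log(2NT)$. This implies $N<\Lambda(\varepsilon)\log(2T)$ for a suitable $\Lambda$. Enumerating joint states, actions, vertices and next states takes $K^{O(N)}T$ operations on rationals of polynomial length. This is polynomial for fixed $\varepsilon$, and the policy is optimal.

Suppose step 2 does not apply. The number of positions and moves per period in step 3 is bounded for fixed $\varepsilon$. In step 4, multilinearity restricts the opponent to the extreme points of the sets $e^\delta$, whose number is bounded in terms of $K$. By symmetry, only the number of schools given each action or law matters. The transition probabilities are convolutions of boundedly many multinomial laws. This gives the stated running time.

We claim that the optimal failure probability in step 4 is at most $K^4/N^2$. Backward induction gives the same value if the planner is shown the opponent's choices in (c), so we may suppose that it is. The planner then maintains an exact distribution $\mu$ and runs two trackers.

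The first is the tracker of Lemma 5.1, with states labeled min. It turns the tokens' actions into actions for $\mu$, and the vertices for $\mu$ into vertices for the tokens. The second is the tracker of Lemma 4.6, with states labeled max. It turns the actions for $\mu$ into actions for the schools, and the schools' vertices into vertices for $\mu$.

Each tracker succeeds against every opponent, including one that uses the other tracker. The triangle inequality proves the claim.

The opponent in step 4 can reproduce whatever nature and the other groups do. So, except with probability $K^4/N$, no group fails. Until a failure, rewards and costs per school are within $\eta$ of those in the miniature. The budgets are therefore always respected, and the worst-case expected reward is at least
$$M(-\eta)-\eta-K^4/N\ \ge\ U-C\delta\ \ge\ V-C\delta.$$
Here we used Lemma 5.1, Theorem 4.8 and $J\log(2NT)\le\delta^2N$. The choice of $\delta$ finishes the proof. □

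### 5.3. The long run

Fix $J$ types, their shares and their initial distributions. Suppose that the reward and the budget do not depend on time. Let $U_T$ be the fluid value for $\omega_t=1/T$. Any finite collection of finite, time-independent little MDPs with polyhedral uncertainty sets satisfies (A1) and (A2) for some $K$ and $p$.

**Theorem 5.3.** *Under (A1)–(A4), the limit $g=\lim_{T\to\infty}U_T$ exists. For every $\varepsilon>0$, each player has one strategy in the fluid game that guarantees $g$ to within $\varepsilon$ for all sufficiently large $T$.*

*If the data are rational, then $|U_T-g|=O(T^{-1/(JK+1)})$, with a constant that depends on the instance. If the reward can also be evaluated in polynomial time, an algorithm computes $g$ to within $\varepsilon$ from the data and $\varepsilon$. For a fixed instance, its running time is polynomial in $1/\varepsilon$.*

*Proof.* Given $\delta>0$, take $D\ge1/(p\delta)$, so that every vertex $e$ has a rounding $\bar e\in e^\delta$. The miniature game is a finite deterministic mean-payoff game. Such a game has a value and optimal positional strategies (Ehrenfeucht and Mycielski, 1979). Call the value $\hat g(\eta)$. Deleting cycles from a play shows that these strategies guarantee $\hat g(\eta)$ to within $Q/T$ over $T$ periods (see Zwick and Paterson, 1996).

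By Lemma 5.1, for every $T$ and $|\eta|\le b/2$,
$$|U_T-\hat g(\eta)|\le C(\delta+D/n+|\eta|)+Q/T.\tag{10}$$
Thus $\limsup U_T-\liminf U_T\le2C(\delta+D/n)$. Letting $n\to\infty$ and then $\delta\to0$ shows that $g$ exists.

Take $\eta=C_3(\delta+D/n)$. The planner uses an optimal positional strategy for $\hat g(-\eta)$, and nature uses one for $\hat g(\eta)$. The trackers of Lemma 5.1 carry these to the fluid game, with an error of at most $\eta$ in every period. The resulting strategies do not depend on $T$, and the planner's is feasible. By (10), both $\hat g(\pm\eta)$ are within $C\eta$ of $g$.

For rational data, take $\delta=0$ and let $D$ be a common denominator of the vertices. Then $Q=O(n^{JK})$, and $n=\lceil T^{1/(JK+1)}\rceil$ in (10) gives the rate. To compute $g$, solve the miniature with $n=\lceil CD/\varepsilon\rceil$ over $\lceil2Q/\varepsilon\rceil$ periods. The constant $C$ is computable by the remark after Lemma 4.1. □

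## 6. Two Stylized Examples

The first example shows that the logarithm in Theorem 4.8 cannot be removed.

**Proposition 6.1.** *There are a single type and a constant $c_0>0$ such that $U-V\ge c_0\sqrt{\log T/N}$ for all large even $N$ and $N\le T\le e^N$.*

*Proof.* A school is safe, at risk or closed. An unfunded school at risk closes forever. Every other open school becomes safe or at risk with equal probability. The district can fund $N/2$ schools per period. Initially half of the schools are safe and half are at risk. The reward is the open fraction, and $\omega_t=1/T$. Then $U=1$.

Let $x=\lceil c_1\sqrt{N\log T}\rceil$ for a small $c_1>0$. While fewer than $x$ schools have closed, the number at risk is binomial with more than $N-x$ trials. By the standard lower bound on binomial tails, it is at least $N/2+x$ with probability at least $c_2e^{-c_3x^2/N}\ge c_2T^{-1/2}$, for absolute constants $c_2,c_3>0$. In that case at least $x$ schools close.

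So under every policy, with probability at least $1/2$, at least $x$ schools have closed before period $T/2$. Hence $V\le1-x/(4N)$. □

The second example shows that the free action matters. We use the fact that no algorithm distinguishes probabilistic automata whose supremal acceptance probability $\lambda$ is at least $2/3$ from those with $\lambda\le1/3$ (Condon and Lipton, 1989; Madani, Hanks and Condon, 2003).

**Proposition 6.2.** *If free actions are not required, no algorithm approximates $\lim_TU_T$ to within $1/7$. This holds even for two types and an additive reward, on instances where a feasible action always exists and the limit exists.*

*Proof.* Given an automaton, add a letter $\#$. It sends accepting states to an absorbing state *accepted*, and the other original states to an absorbing state *rejected*. Introduce one resource per letter, each with budget $1/2$, and two types of share $1/2$.

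The state of a *signal* is a letter, which nature chooses freely in each transition. Its only action uses one unit of every resource except that of its letter. A *worker* runs the automaton, starting from a dummy state that leads to the initial state. Its actions are the letters, and each uses one unit of its own resource. The reward is the fraction of the whole population that is not in the state *accepted*, rescaled to be the fraction of workers not in that state. Adding a coordinate to the attributes makes this an additive reward, Lipschitz with constant 2.

The budgets force the distribution of the workers' letters to equal that of the signals. By spelling a word followed by $\#$, nature ensures $\limsup U_T\le1-\lambda$. If the planner assigns letters independently of the workers' states, their distribution is a mixture of runs on words. Hence $U_T\ge1-\lambda$, and the limit is $1-\lambda$. An approximation to within $1/7$ would separate the two cases. □

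Halving this reward makes it satisfy (A4) exactly, and the proposition then holds with $1/14$ in place of $1/7$.

## 7. Discussion and Conclusion

Under (A1)–(A4), robust decomposable MDPs admit an additive approximation scheme at every horizon, and equity rewards are no obstacle. What decomposes is the task of following a common plan: the equity objective and the budgets appear only in the miniature, and each type is then steered separately.

Theorem 4.8 also bears on how accurately the model must be specified. In a large district, relative errors of size $\delta$ in the vertices change the value by $O(\delta)$ plus the stated sampling term. The coefficient of $\delta$ does not depend on the horizon.

Several questions remain open. We approximate the optimum and do not compute it exactly. Our constants grow very quickly with $K$, and we do not know whether their dependence on $p$ is necessary. The scheme does not cover time-dependent costs, budgets that are a vanishing fraction of $N$, or the performance of the single worst school, which violates (A4). Finally, Dimitrov et al. also ask about schools that influence one another's transitions. Our trackers work one type at a time and do not address that case.
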